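# Over-the-Air Federated Learning over Arbitrarily Varying Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air computation lets a server collect the updates of many agents in one transmission, but it weights them by unknown channel coefficients. Oksuz, Molinari, Sprekeler and Raisch proved that their FedCOTA algorithm still converges if these coefficients are independent and identically distributed. We remove this assumption. A randomized schedule, which uses the same kind of transmission and estimates no coefficient, converges to the exact optimum over every positive channel, including one controlled by an adversary who sees the transmitted signals. If the coefficients in each slot agree up to a relative error $\delta$, the mean square error after $T$ slots is $O(\delta^2\log^2(2/\delta)/T)$ plus a geometrically decaying term. For large networks in fixed dimension, we prove that this rate, including the squared logarithm, is optimal among analog algorithms, and that no algorithm can beat $\delta^2/T$.

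## I. INTRODUCTION

In federated learning, agents train a common model while their data stay on their own devices [1]. In a wireless network the uplink is the scarce resource, since a separate slot for each agent makes the cost of a round proportional to the size of the network. Over-the-air computation avoids this cost by letting the signals add up in the channel. The server then obtains a weighted sum whose weights it has not chosen.

The FedCOTA algorithm of Oksuz et al. [2] divides this sum by a superimposed constant pilot. Their main result [2, Theorem 1] gives mean square convergence, without a stated rate, for smooth strongly convex costs. It requires the channel coefficients to be independent and identically distributed (i.i.d.) across agents and time. This requirement matters for FedCOTA: an arbitrarily small persistent difference between the gains can move its limit away from the optimum (see Section IV).

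Other analyses also rely on channel statistics or channel knowledge. The rates in [3], [4] assume i.i.d. fading, while [5] inverts known coefficients. For unequal path losses, [6] accepts a controlled bias. Among the most recent methods, [7] compensates known large-scale gains and assumes independent small-scale fading. The method of [8] allows unknown, time-varying fading laws, but it needs independence across agents and rounds, and each agent must know its current coefficient. These works also treat receiver noise, which is absent from the model of [2] and from ours.

Without any such knowledge, one can still poll a single random agent per slot. This is stochastic gradient descent. It gains nothing from superposition, and its error is of order $1/T$ however well the gains are matched. Thus, for a relative gain mismatch $\delta$, simultaneous transmission leaves an error floor of order $\delta^2$, and polling gives $1/T$. We obtain the product of the two, up to a logarithmic factor. Our contributions are as follows:

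- We prove almost sure and mean square convergence for **every** positive channel, with the rate $O(\delta^2\log^2(2/\delta)/T)$ (Theorem 1). Independence, identical distribution and stationarity are all dispensed with, and the local costs need not be convex.
- We prove a matching lower bound for analog algorithms, and a lower bound of order $\delta^2/T$ for arbitrary interactive codes (Theorem 2).
- We show that the new method can safeguard FedCOTA, so that the accuracy of the latter on favorable channels is retained (Corollary 1).

Our gradient estimate is the doubly robust estimator of [9] applied to a bisection tree, with channel outputs in place of value estimates. It is related to the random-path and telescoping estimators of [10], [11]. To our knowledge, its use against an adversarial channel and the lower bounds are new.

Section II sets up the problem. Section III contains the algorithm and the main results. Section IV works through an example, and Section V concludes. The lower bounds are proved in the Appendix.

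### Notation

We write $\|\cdot\|$ for the Euclidean norm, $v^\top$ for the transpose of $v$, $|A|$ for the cardinality of $A$, and $\mathbf P_S$ for the projection onto a closed convex set $S$. Also, $x_+=\max\{x,0\}$. For $\delta\in(0,1]$ we put $\ell=\log_2(2/\delta)$.

## II. PROBLEM DESCRIPTION

### A. Federated Learning with Constraints

Agent $i\in\{1,\dots,N\}$ holds a private cost $f_i$. Given a constraint set $\Theta\subset\mathbb R^m$, the server seeks

$$\theta^*=\arg\min_{\theta\in\Theta}\mathcal L(\theta),\qquad \mathcal L=\frac1N\sum_{i=1}^N f_i .$$

### B. Over-the-Air Communication

In slot $t$, agent $i$ sends $s_i(t)\in\mathbb R^{m+1}$, which is zero if the agent is silent. The server receives

$$\sum_{i=1}^N\alpha_i(t)s_i(t),\qquad \alpha_i(t)>0 .$$

One slot thus carries one round of FedCOTA, namely a vector and a pilot. As in [2], the downlink is error-free.

A *channel* is any rule for choosing the $\alpha_i(t)$. It may use its own randomness, the costs, the algorithm, and everything that has happened up to and including the transmissions of slot $t$. It cannot foresee random choices that the algorithm has not yet made.

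Let $A$ be the set of agents that transmit in slot $t$. Define

$$h_i(t)=\frac{\alpha_i(t)}{\sum_{j\in A}\alpha_j(t)},\qquad \Delta(t)=\frac12\sum_{i\in A}\Big|h_i(t)-\frac1{|A|}\Big|,$$

with $\Delta(t)=0$ if $A$ is empty. The channel has *imbalance at most* $\delta\in(0,1]$ if $\mathbb E[\Delta(t)^2]\le\delta^2$ for all $t$.

**Remark 1.** Every channel has imbalance at most $1$. If $\min_i\alpha_i(t)\ge(1-\delta)\max_i\alpha_i(t)$ in every slot, then $h_i(t)\ge(1-\delta)/|A|$, so the imbalance is at most $\delta$. This describes, for instance, the residual error of imperfect power control, whether or not that error depends on the signals.

## III. FEDERATED BISECTION OVER-THE-AIR LEARNING (FedBOTA) ALGORITHM

### A. Algorithm

To *read* a nonempty set $A$ at the current model $\theta$, the server spends one slot in which each $i\in A$ sends $(\nabla f_i(\theta),1)$. Dividing by the received pilot gives

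$$r(A)=\sum_{i\in A}h_i(t)\nabla f_i(\theta).$$

FedCOTA is equivalent to reading all agents once per iteration. FedBOTA reads a group, checks the result against readings of its two halves, and repeats the check on a random half.

**Algorithm 1 (FedBOTA).** Choose $\theta(0)\in\Theta$ and a group size $n\le N$, and put $J=\lceil\log_2n\rceil$. For $k=0,1,\dots$:

1. Broadcast $\theta(k)$. Draw a uniformly random set $A_0$ of $n$ agents, read it, and set $\hat g=r(A_0)$.
2. For $j=1,\dots,J$: if $|A_{j-1}|=1$, set $A_j=A_{j-1}$ and leave two slots idle. Otherwise:
   - Split $A_{j-1}$ into $A'$ and $A''$ with sizes differing by at most one. Put $\beta=|A'|/|A_{j-1}|$.
   - Read $A'$ and $A''$. Add $\beta r(A')+(1-\beta)r(A'')-r(A_{j-1})$ to $\hat g$, using the stored value of $r(A_{j-1})$.
   - *After both readings*, draw $A_j=A'$ with probability $\beta$, and $A_j=A''$ otherwise.
3. Set $\theta(k+1)=\mathbf P_\Theta\big(\theta(k)-\eta(k)\hat g\big)$.

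Each iteration takes $2J+1$ slots. The agents keep no state between iterations.

### B. Preliminaries

**Assumption 1.** The set $\Theta$ is nonempty, compact and convex.

**Assumption 2.** Each $f_i$ is continuously differentiable. On $\Theta$, the function $\mathcal L$ is $\mu$-strongly convex and $\nabla\mathcal L$ is $L$-Lipschitz, with $0<\mu\le L$.

Both follow from the assumptions of [2]. We put $\kappa=L/\mu$. By compactness there is a constant $G$ with

$$\|\nabla f_i(\theta)-\nabla f_j(\theta)\|\le G\qquad\text{for all } i,j \text{ and all }\theta\in\Theta. \tag{1}$$

**Assumption 3.** For some integer $k_0\ge0$, the step size is $\eta(k)=1/\big(L+\mu(k-k_0)_+\big)$.

Two-phase step sizes of this kind are standard, see [12]. Let $\Pi$ be the orthogonal projector onto the span of $\Theta-\Theta$. Then $\mathbf P_\Theta(\theta-v)=\mathbf P_\Theta(\theta-\Pi v)$ for all $\theta\in\Theta$ and $v\in\mathbb R^m$. We recall the usual contraction property in a form that needs regularity only on $\Theta$.

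**Lemma 1.** For $0<\eta\le1/L$, the map $\theta\mapsto\theta-\eta\Pi\nabla\mathcal L(\theta)$ is $(1-\eta\mu)$-Lipschitz on $\Theta$.

*Proof.* Work in the affine hull of $\Theta$. Along a segment in the relative interior, a sufficiently fine mollification of $\mathcal L$ has a Hessian $H$ with $\mu I\preceq H\preceq LI$. Hence $\|I-\eta H\|\le1-\eta\mu$. Integrate along the segment, remove the mollification, and extend to $\Theta$ by continuity. ∎

### C. Convergence Analysis of the FedBOTA Algorithm

The next lemma shows that no channel can bias the estimate $\hat g$.

**Lemma 2.** Let $\mathcal F_k$ be the history before iteration $k$. For every channel, $\mathbb E[\hat g\mid\mathcal F_k]=\nabla\mathcal L(\theta(k))$. If the imbalance is at most $\delta$, then

$$\mathbb E\|\hat g-\nabla\mathcal L(\theta(k))\|^2\le\sigma^2:=G^2\Big(J\delta^2+\frac1{2n}-\frac1{2N}\Big). \tag{2}$$

With $\delta=1$, the bound also holds conditionally on $\mathcal F_k$.

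*Proof.* Write $g_i=\nabla f_i(\theta(k))$. Let $g(A)$ be the mean of the $g_i$ over $A$, and let $\varepsilon(A)=r(A)-g(A)$.

The positive and negative parts of $(h_i(t)-1/|A|)_{i\in A}$ both have mass $\Delta(t)$. So $\varepsilon(A)$ is $\Delta(t)$ times a difference of two convex combinations of the $g_i$, and (1) gives

$$\|\varepsilon(A)\|\le G\,\Delta(t). \tag{3}$$

In particular $\varepsilon(A_J)=0$, because $A_J$ is a singleton.

At level $j$, put $M_j=\beta\varepsilon(A')+(1-\beta)\varepsilon(A'')-\varepsilon(A_j)$, or $M_j=0$ if the level is idle. Since $\beta g(A')+(1-\beta)g(A'')=g(A_{j-1})$, the term added to $\hat g$ at level $j$ equals $M_j+\varepsilon(A_j)-\varepsilon(A_{j-1})$. Summing over $j$ gives

$$\hat g=g(A_0)+\sum_{j=1}^JM_j .$$

Both $\varepsilon(A')$ and $\varepsilon(A'')$ are fixed before $A_j$ is drawn. Given everything before that draw, $M_j$ therefore has mean zero and second moment

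$$\beta(1-\beta)\|\varepsilon(A')-\varepsilon(A'')\|^2\le\tfrac12\big(\|\varepsilon(A')\|^2+\|\varepsilon(A'')\|^2\big).$$

By (3), $\mathbb E\|M_j\|^2\le G^2\delta^2$.

Finally, $g(A_0)$ is the mean of a sample drawn without replacement. Its conditional mean is $\nabla\mathcal L(\theta(k))$ and its conditional variance is $(1/n-1/N)S^2$, where

$$S^2=\frac1{2N(N-1)}\sum_{i\ne j}\|g_i-g_j\|^2\le \frac{G^2}2$$

(the variance is zero if $N=1$). The terms $g(A_0)-\nabla\mathcal L(\theta(k)),M_1,\dots,M_J$ are martingale differences, so their second moments add. The conditional statement follows in the same way from $\Delta(t)\le1$. ∎

This leads to our main theorem.

**Theorem 1.** Let Assumptions 1–3 hold, and write $\mathcal E_k=\mathbb E\|\theta(k)-\theta^*\|^2$.

(i) For every channel and every $n$, $\theta(k)\to\theta^*$ almost surely and in mean square.

(ii) If the imbalance is at most $\delta$, then for all $k>k_0$,

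$$\mathcal E_k\le\Big(1-\frac1\kappa\Big)^{2k_0}\Big(\frac{\kappa-1}{\kappa-1+k-k_0}\Big)^2\mathcal E_0+\frac{\sigma^2}{\mu^2(\kappa-1+k-k_0)} . \tag{4}$$

(iii) In the setting of (ii), given $T\ge4\ell$ slots, take $n=\min\{N,\lceil\delta^{-2}\rceil\}$, $K=\lfloor T/(2J+1)\rfloor$ and $k_0=\lfloor K/2\rfloor$. Then

$$\mathcal E_K\le\Big(1-\frac1\kappa\Big)^{T/(8\ell)}\mathcal E_0+32\,\frac{G^2}{\mu^2}\,\frac{\delta^2\ell^2}{T}. \tag{5}$$

*Proof.* Optimality gives $\theta^*=\mathbf P_\Theta(\theta^*-\eta(k)\Pi\nabla\mathcal L(\theta^*))$. Since $\mathbf P_\Theta$ is non-expansive, Lemmas 1 and 2 yield

$$\mathcal E_{k+1}\le(1-\eta(k)\mu)^2\mathcal E_k+\eta(k)^2\sigma^2 . \tag{6}$$

Summing a geometric series over the constant-step phase gives

$$\mathcal E_{k_0}\le(1-1/\kappa)^{2k_0}\mathcal E_0+\sigma^2/(\mu^2\kappa).$$

For $k=k_0+j$ with $j\ge0$, inequality (6) reads

$$(\kappa+j)^2\mathcal E_{k+1}\le(\kappa+j-1)^2\mathcal E_k+\sigma^2/\mu^2 .$$

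Hence $(\kappa-1+j)^2\mathcal E_{k_0+j}\le(\kappa-1)^2\mathcal E_{k_0}+j\sigma^2/\mu^2$. As $(\kappa-1)^2/\kappa\le\kappa-1$, this proves (ii).

Taking $\delta=1$ in (ii) gives mean square convergence for every channel. With this choice (6) also holds conditionally on $\mathcal F_k$. So $\|\theta(k)-\theta^*\|^2+\sigma^2\sum_{l\ge k}\eta(l)^2$ is a nonnegative supermartingale. It converges almost surely, and its limit is zero by Fatou's lemma. This proves (i).

In (iii) we have $J\le2\ell-1$, so $\sigma^2\le2\ell\delta^2G^2$ and $K\ge T/(8\ell)$. At $k=K$, the two terms of (4) are at most $(1-1/\kappa)^K\mathcal E_0$ and $2\sigma^2/(\mu^2K)$. This gives (5). ∎

**Remark 2.** If $\delta$ is unknown, one can take $n=N$. The same proof then gives (5) with $\log_2(2N)$ in place of $\ell$, for whatever imbalance the channel has. The choice $n=1$ is polling. The gain over polling is of order $1/(\delta\ell)^2$, so it appears when $\delta$ is small.

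On i.i.d. channels, FedCOTA averages the fading over all agents and can be more accurate than (5). One need not know in advance which case applies. The following device is in the spirit of Lepski's method [13].

**Corollary 1.** Run FedCOTA and FedBOTA in alternate slots, $T$ slots each, with FedBOTA as in Theorem 1(iii). Let $\theta^{\rm C}$ be the output of FedCOTA, let $\mathcal B$ be the right side of (5), and let $\nu\in(0,1)$. Let $\hat\theta$ be the projection of $\theta^{\rm C}$ onto the ball of radius $\sqrt{\mathcal B/\nu}$ about $\theta(K)$. With probability at least $1-\nu$,

$$\|\hat\theta-\theta^*\|\le\min\big\{\|\theta^{\rm C}-\theta^*\|,\ 2\sqrt{\mathcal B/\nu}\big\}.$$

*Proof.* By Markov's inequality the ball contains $\theta^*$ with probability at least $1-\nu$. On this event the projection does not increase the distance to $\theta^*$, and both $\hat\theta$ and $\theta^*$ lie in the ball. ∎

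**Remark 3.** FedBOTA reads some agents alone, so it lacks the privacy feature emphasized in [2]. No method based on readings can avoid this. Let $m=1$, $\Theta=[0,N+1]$ and $f_i(\theta)=\frac12(\theta-i-\vartheta)^2$ with $|\vartheta|\le\delta/6$. When a set $A$ with $|A|\ge2$ is read, give its upper and lower $\lfloor|A|/2\rfloor$ indices the gains $1+\epsilon$ and $1-\epsilon$, and give any middle index the gain $1$. The sums of the upper and lower indices differ by some $Q\ge|A|/3$. With $\epsilon=-\vartheta|A|/Q$, the imbalance is at most $\delta$ and the received signal does not depend on $\vartheta$. Since $\theta^*$ does, exact convergence is impossible.

### D. Optimality of the Rate

In a general *algorithm*, $s_i(t)$ is any measurable function of $f_i$, the random choices made so far, and the signals the server received earlier. The output $\hat\theta$ is a measurable function of the random choices and all received signals. There is no limit on power or computation.

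Call an algorithm *analog* if, for costs $f_i(\theta)=\frac\mu2\|\theta-\theta_i^*\|^2$, each $s_i(t)$ is an affine function of $\theta_i^*$ when its other arguments are fixed. This class contains FedCOTA and FedBOTA. It allows adaptive scheduling and power control by the server, pilots, local gradient steps, momentum and control variates. It excludes quantization and clipping at the agents.

**Theorem 2.** For each $m$ there is a constant $C_m$ with the following property. Let $\mu,G>0$, $\delta\in(0,1]$, $T\ge1$ and $N\ge C_mT/\delta^2$, and let $\Theta$ be the ball of radius $G/\mu$ about the origin. For every algorithm that uses $T$ slots, there are costs $f_i(\theta)=\frac\mu2\|\theta-\theta_i^*\|^2$ satisfying (1) and a channel with all $\alpha_i(t)\in[1-\delta,1]$ such that

$$\mathbb E\|\hat\theta-\theta^*\|^2\ge\frac{G^2}{C_m\mu^2}\,\frac{\delta^2}{T}. \tag{7}$$

If the algorithm is analog, the costs and the channel can be chosen so that

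$$\mathbb E\|\hat\theta-\theta^*\|^2\ge\frac{G^2}{C_m\mu^2}\,\delta^2\min\Big\{1,\frac{\ell^2}{T}\Big\}. \tag{8}$$

*Proof.* See Appendix. ∎

For these costs $\kappa=1$, so the first term of (5) vanishes. By (3), one reading of all agents already gives a squared error of at most $\delta^2G^2/\mu^2$. Thus (8) is attained up to a constant for every $T$. Some lower bound on $N$ is necessary, since $N$ individual readings determine these costs.

**Remark 4.** The logarithm in (8) is due to channels that react to the transmissions. Suppose instead that the $\alpha_i(t)\in[1-\delta,1]$ are fixed before the schedule of slot $t$ is drawn. Read all agents to obtain $r$, and toss a fair coin. On heads, schedule all agents again and form $r+\frac2N\sum_i\alpha_i(g_i-r)$. On tails, schedule one uniformly random agent $i$ and form $r+2(1-\alpha_i)(g_i-r)$. This is a version of the difference estimator of survey sampling. It is unbiased and lies within $3\delta G$ of $\nabla\mathcal L$, so (6) gives the rate $O(\delta^2/T)$.

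## IV. NUMERICAL EXAMPLE

The values in this section come from formulas, not from simulation. Let $m=1$, $\Theta=[-1,1]$, $N=10^6$ and $\delta=0.01$. Half of the agents have cost $\frac12(\theta-\frac12)^2$ and constant gain $1$. The others have cost $\frac12(\theta+\frac12)^2$ and constant gain $1-\delta$. Then $\theta^*=0$ and $\mu=L=G=1$.

FedCOTA with $\eta(0)=1$ moves to $\delta/(4-2\delta)$ and stays there. Polling with $\eta(k)=1/(k+1)$ has mean square error $1/(4T)$. FedBOTA with $n=10^4$ and $k_0=0$ uses $29$ slots per iteration and has $\sigma^2\le1.45\cdot10^{-3}$. The mean square errors are as follows.

| Slots $T$ | FedCOTA | Polling | FedBOTA, bound (4) |
|---|---|---|---|
| 29,000 | $6.3\cdot10^{-6}$ | $8.6\cdot10^{-6}$ | $1.5\cdot10^{-6}$ |
| 290,000 | $6.3\cdot10^{-6}$ | $8.6\cdot10^{-7}$ | $1.5\cdot10^{-7}$ |

The last column holds for every channel of imbalance at most $0.01$. Neither budget allows a single round in which each agent has its own slot.

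## V. CONCLUSION

Exact convergence over an unknown positive channel needs no statistical assumption once the server randomizes its schedule. For large networks in fixed dimension, the optimal analog rate is $\delta^2\log^2(2/\delta)/T$. Our lower bounds leave open whether nonlinear encoders can remove the squared logarithm, and they do not determine the dependence on $m$. Receiver noise and formal privacy guarantees also remain to be studied.

## VI. APPENDIX: PROOF OF THEOREM 2

We construct a channel that reveals the data of a few agents in each slot and replaces the data of the others by surrogates.

Put $d=m+1$. The letter $C$ denotes constants that depend only on $m$. Fix a sufficiently large $C_*=C_*(m)\ge86d^3$, and set

$$B=\lceil C_*/\delta\rceil,\qquad\gamma=1/B,\qquad p=e^{-5}\gamma/d,\qquad\Lambda=\tfrac12\ln B .$$

Let $q(\xi)=\frac{315}{256}(1-\xi^2)_+^4$, and let $V=-\ln q$ on $(-1,1)$. Then $q$ is a $C^2$ probability density, $q\le2$, $V''\ge0$, and $V'$ and $V''$ have finite second moments under $q$.

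### A. The Random Costs

Draw independent fair *labels* $b_i\in\{\pm1\}$. *Mark* each agent independently with probability $p$, and let $\mathcal M$ be the set of marked agents. Independently of these, draw $(\vartheta,u_1,\dots,u_N)$ from one of two priors, with the $u_i$ independent given $\vartheta$.

- **Prior (a), for (7).** The variable $2\vartheta$ has density $q$, and $u_i\in\{\pm1\}$ has conditional mean $\vartheta$. Put $x_i=u_i$ if $i\in\mathcal M$, and $x_i=b_i$ otherwise.
- **Prior (b), for (8).** The variable $\vartheta/\gamma$ has density $q$, and $u_i\sim\mathcal N(\vartheta,1)$. Put $x_i=b_i+\frac14\sin u_i$.

Let $\theta_i^*=(\rho x_i,0,\dots,0)$ with $\rho=G/(3\mu)$. Since $|x_i|\le5/4$, condition (1) holds and $\theta^*=(\rho\bar x,0,\dots,0)$, where $\bar x=\frac1N\sum_ix_i$. Let $\rho\hat x$ be the first coordinate of $\hat\theta$. It suffices to bound $\mathbb E(\bar x-\hat x)^2$ from below under the prior, because some realization of $(b,\mathcal M,\vartheta,u)$ is at least as bad as the average.

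In each slot the signals have the form

$$s_i=a_i+w_ix_i,\qquad a_i,w_i\in\mathbb R^d,$$

where $a_i,w_i$ are determined by the earlier received signals and the random choices made so far. Under (a) this is automatic, since $x_i=\pm1$. Under (b) it holds because the algorithm is analog. The channel below uses the random choices only through the current and past $a_i,w_i$, so it is admissible. We fix these choices from now on. Our bounds are uniform in them.

### B. The Channel

All agents are initially *hidden*. An agent that becomes *exposed* stays exposed. Slot $t$ is handled in three steps.

**Step 1: layers.** Consider the hidden agents with $w_i\ne0$. Let the layer $S_1$ index a basis of maximal volume for the span of their vectors $w_i$. Remove $S_1$ and repeat to obtain $S_2,S_3,\dots$. Once no agent is left, the layers are empty. Ties are broken by a fixed rule.

Each layer has at most $d$ agents. By Cramer's rule, a vector in a later layer is a combination of those in $S_l$ with coefficients in $[-1,1]$. This is the barycentric spanner property [14]. For $v\in\mathbb R^d$ put $W_l=\max_{i\in S_l}|v^\top w_i|$, with $W_l=0$ for an empty layer. Then

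$$W_{l'}\le d\,W_l\qquad(l'\ge l). \tag{9}$$

The *leader* of $S_l$ is the first agent attaining this maximum. The layer is *aligned* for $v$ if it is empty or its leader $i$ satisfies $b_i(v^\top a_i)(v^\top w_i)\ge0$.

**Step 2: exposure.** Call an integer $k\ge1$

- *deficient* if, for some $v$, fewer than $kB/4$ of the first $kB$ layers are aligned;
- *crowded* if the first $kB$ layers contain at least $k$ marked agents.

Let $k_t$ be the largest deficient or crowded integer, or $0$ if there is none. It is finite because the layers are eventually empty. Expose the first $(k_t+1)B$ layers, and let $\mathcal H$ be the set of agents still hidden.

**Step 3: output.** Auerbach's lemma [15] states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Apply it to $\{(v^\top w_i)_{i\in\mathcal H}:v\in\mathbb R^d\}$ with the $1$-norm, and pad with zeros if the dimension is less than $d$. This gives numbers $c_{i\tau}$ and vectors $\psi_\tau\in\mathbb R^d$, indexed by $\tau=d(t-1)+1,\dots,dt$, such that for all $i\in\mathcal H$ and all $v$,

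$$w_i=\sum_\tau c_{i\tau}\psi_\tau,\qquad\sum_{j\in\mathcal H}|c_{j\tau}|\le1,\qquad|v^\top\psi_\tau|\le\sum_{j\in\mathcal H}|v^\top w_j| . \tag{10}$$

Put $c_{i\tau}=0$ for $i\notin\mathcal H$. Define the *load* $\lambda_{i\tau}=\sum_{\tau'\le\tau}|c_{i\tau'}|$, which includes the earlier slots. Put

$$\omega_{i\tau}=\phi(\lambda_{i\tau}),\qquad\phi(\lambda)=\min\big\{1,\ \Lambda^{-1}(\ln(\gamma/\lambda))_+\big\}.$$

Thus $\phi=1$ on $[0,\gamma^{3/2}]$ and $\phi=0$ on $[\gamma,\infty)$. (The logarithmic profile was suggested by Ribe's quasi-linear map [16].) The *surrogates* are

$$\tilde x_{i\tau}=b_i\ \text{ under (a)},\qquad\tilde x_{i\tau}=b_i+\tfrac14\sin(u_i-\vartheta\omega_{i\tau})\ \text{ under (b)}.$$

Draw fresh independent $\xi_\tau$ with density $q$, and set

$$y_\tau=\sum_ic_{i\tau}\tilde x_{i\tau}+\gamma\xi_\tau\in[-2,2].$$

The channel delivers

$$\Big(1-\frac\delta2\Big)\Big(\sum_{i\notin\mathcal H}s_i+\sum_{i\in\mathcal H}a_i+\sum_\tau y_\tau\psi_\tau\Big), \tag{11}$$

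where the last sum is over the indices of slot $t$.

**Lemma 3.** The vector (11) always equals $\sum_i\alpha_is_i$ for some positive $\alpha_i\in[1-\delta,1]$.

*Proof.* Write (11) as $(1-\delta/2)(\sum_is_i+z)$. By (10),

$$z=\sum_\tau\psi_\tau\Big(\sum_ic_{i\tau}(\tilde x_{i\tau}-x_i)+\gamma\xi_\tau\Big).$$

Fix $v$ and put $l_0=(k_t+1)B$. For $l>l_0$, the integer $\lfloor l/B\rfloor$ is not deficient and $\lceil l/B\rceil$ is not crowded. So the first $l$ layers include at least $l/8$ aligned layers and at most $2\gamma l$ marked agents. At least $l/16$ of these layers are therefore *good*, meaning aligned and free of marked agents.

Let $\bar W_l=\max\{W_{l'}:l'\ge l,\ l'>l_0\}$ and $\Sigma=\sum_{l\ge1}\bar W_l$. Then $W_l\le\bar W_l$ for $l>l_0$, and $\bar W_l\le dW_l$ for all $l$ by (9). The sequence $\bar W$ is a nonnegative combination of indicators of the sets $\{1,\dots,l\}$ with $l>l_0$. Applying the counts above to each indicator gives

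$$\sum_{i\in\mathcal H}|v^\top w_i|\le d\Sigma,\qquad\sum_{i\in\mathcal H\cap\mathcal M}|v^\top w_i|\le2\gamma\Sigma,\qquad\sum_{l\text{ good}}W_l\ge\frac{\Sigma}{16d}.$$

The leader $i$ of a nonempty good layer $S_l$ has $b_ix_i\ge3/4$. By alignment, $v^\top a_i$ and $x_iv^\top w_i$ do not have opposite signs, so $|v^\top s_i|\ge\frac34W_l$. Hence $\sum_i|v^\top s_i|\ge3\Sigma/(64d)$.

Under (a), $z=\sum_{i\in\mathcal H\cap\mathcal M}w_i(b_i-x_i)+\gamma\sum_\tau\xi_\tau\psi_\tau$, so $|v^\top z|\le(4+d^2)\gamma\Sigma$. Under (b), $|\tilde x_{i\tau}-x_i|\le\gamma$, so $|v^\top z|\le2d^2\gamma\Sigma$. Since $d\ge2$, in both cases

$$|v^\top z|\le43d^3\gamma\sum_i|v^\top s_i|\le\frac\delta2\sum_i|v^\top s_i| .$$

This holds for every $v$. The right side is the support function of the compact convex set $\{\frac\delta2\sum_i\epsilon_is_i:|\epsilon_i|\le1\}$, so $z$ lies in that set. Choose the representation $\epsilon$ of least Euclidean norm, and take $\alpha_i=(1-\delta/2)(1+\delta\epsilon_i/2)$. ∎

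### C. Few Agents Are Exposed

Let $\mathcal X$ be the set of agents exposed after $T$ slots. The next proof adapts the description-length argument of adaptive data analysis [17].

**Lemma 4.** Under either prior, $\mathbb E|\mathcal X|\le CT/\gamma$ and $\mathbb E|\mathcal X\cap\mathcal M|\le CT$.

*Proof.* First consider fixed vectors $a_i,w_i$, with labels and marks drawn afresh. The leaders and the signs of $(v^\top a_i)(v^\top w_i)$ are determined by the signs of $v^\top a_i$, $v^\top w_i$ and $v^\top(w_i\pm w_j)$ for $i,j$ in a common layer. These are at most $2d^2$ linear forms per layer, and $M$ linear forms on $\mathbb R^d$ have at most $(2M+1)^d$ sign patterns. For a fixed pattern, the layers are aligned independently, each with probability at least $1/2$. Hoeffding's inequality and a union bound give, for large $C_*$,

$$\Pr(k\text{ deficient})\le(4d^2kB+1)^de^{-kB/8}\le e^{-kB/16}. \tag{12}$$

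Also,

$$\Pr(k\text{ crowded})\le\binom{dkB}{k}p^k\le(edBp)^k=e^{-4k}. \tag{13}$$

Now prescribe values $k_1,\dots,k_T$ and the set $I$ of slots in which $k_t$ is deficient. Let $P$ be the probability that the run has these values. On this event the run coincides with the *forced run*, which exposes $(k_t+1)B$ layers in slot $t$ without making any test and delivers (11). We bound $P$ in two ways.

First, condition on $(\mathcal M,\vartheta,u)$. Given $b$ as well, the vector $y=(y_\tau)_{\tau\le dT}$ has a density bounded by $(2B)^{dT}$ on $[-2,2]^{dT}$. Fix a value of $y$. In the forced run with this value, the vectors $a_i,w_i$ and the layers of slot $t$ depend only on labels exposed earlier. The hidden labels are thus still independent and fair. Whether $k_t$ is deficient depends only on labels exposed by the end of slot $t$. Applying (12) slot by slot and integrating over $y$ gives

$$P\le(8B)^{dT}\exp\Big(-\frac B{16}\sum_{t\in I}k_t\Big). \tag{14}$$

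Second, condition on $(b,\vartheta,u,\xi)$. The formulas for the surrogates do not involve marks, so the forced run depends only on the marks of exposed agents. For $t\notin I$, either $k_t=0$ or $k_t$ is crowded. Applying (13) slot by slot gives

$$P\le\exp\Big(-4\sum_{t\notin I}k_t\Big). \tag{15}$$

Since $32\gamma\le1/2$, we have $P\le P^{32\gamma}P^{1/2}$. Using (14) in the first factor and (15) in the second gives $P\le C^T\exp(-2\sum_tk_t)$. Summing over $I$ and $(k_t)$ yields $\mathbb E\exp(\sum_tk_t)\le C^T$. By Jensen's inequality, $\mathbb E\sum_tk_t\le CT$.

Slot $t$ exposes at most $dB(k_t+1)$ agents. At most $k_t$ of them are marked, because $k_t+1$ is not crowded. The lemma follows. ∎

### D. The Estimation Error

We use a conditional form of the van Trees inequality [18].

**Lemma 5.** Suppose that, given a record $\mathcal R$, a random vector has a $C^2$ density $\pi$. Let $D$ be the derivative along a direction determined by $\mathcal R$. Assume that $\pi$ has compact support on every line in this direction, that $D^2\pi=0$ wherever $\pi=0$, and that $D^2\ln\pi$ is integrable. Let $F$ be a $C^1$ function of the vector, possibly depending on $\mathcal R$, with $DF$ bounded. Then

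$$(\mathbb E[DF])^2\le\mathbb E[F^2]\ \mathbb E[-D^2\ln\pi].$$

*Proof.* We may assume $\mathbb E[F^2]<\infty$. Both $D^2\pi$ and $D(F\pi)$ integrate to zero along each line. Hence $\mathbb E[(D\ln\pi)^2]=\mathbb E[-D^2\ln\pi]$ and $\mathbb E[DF]=-\mathbb E[F\,D\ln\pi]$. Apply the Cauchy–Schwarz inequality. ∎

**Proof of (7).** Use prior (a), and let $\mathcal R$ consist of $b,\mathcal M,\xi,\mathcal X$ and the $u_i$ with $i\in\mathcal X\cap\mathcal M$. Changing $\vartheta$ or any other $u_i$ leaves the whole run unchanged, including $\mathcal X$ and $\hat x$. The conditional density of $\vartheta$ is therefore

$$\pi(\vartheta)\propto q(2\vartheta)\prod_{i\in\mathcal X\cap\mathcal M}(1+\vartheta u_i),$$

and the remaining $u_i$ still have mean $\vartheta$ given $(\vartheta,\mathcal R)$.

Take $D=\partial/\partial\vartheta$ and $F=\mathbb E[\bar x\mid\vartheta,\mathcal R]-\hat x$. Then $DF=|\mathcal M\setminus\mathcal X|/N$. By Lemma 4 and the assumption on $N$, we have $\mathbb E[DF]\ge p/2$. Since $|\vartheta|\le1/2$,

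$$\mathbb E[-D^2\ln\pi]\le4\,\mathbb E V''(2\vartheta)+4\,\mathbb E|\mathcal X\cap\mathcal M|\le CT .$$

Jensen's inequality and Lemma 5 give $\mathbb E(\bar x-\hat x)^2\ge\mathbb E[F^2]\ge\delta^2/(CT)$. ∎

**Proof of (8).** Use prior (b), and let $\mathcal R$ consist of $b,\mathcal M,y,\mathcal X$ and the $u_i$ with $i\in\mathcal X$. With $y$ held fixed, changing $\vartheta$ or the other $u_i$ does not change $\mathcal X$, $\hat x$, or any $c_{i\tau}$ or $\omega_{i\tau}$. So the conditional density of $(\vartheta,(u_i)_{i\notin\mathcal X})$ is

$$\pi\propto q(\vartheta/\gamma)\prod_{i=1}^Ne^{-(u_i-\vartheta)^2/2}\prod_{\tau=1}^{dT}q(\xi_\tau),\qquad\xi_\tau=\frac1\gamma\Big(y_\tau-\sum_ic_{i\tau}\tilde x_{i\tau}\Big).$$

Let $\lambda_i$ be the final load of agent $i$. By (10), $\sum_i\lambda_i\le dT$. Put $\omega_i=\phi(\lambda_i)$ for $i\notin\mathcal X$ and $\omega_i=0$ for $i\in\mathcal X$. Choose the direction

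$$D\vartheta=1,\qquad Du_i=\omega_i .$$

It is determined by $\mathcal R$, and it leaves the exposed $u_i$ fixed. At most $dT\gamma^{-3/2}$ agents have load above $\gamma^{3/2}$. By Lemma 4 and the assumption on $N$,

$$\mathbb E\sum_i(1-\omega_i)\le CT\gamma^{-3/2}\le N/4 . \tag{16}$$

Take $F=\bar x-\hat x$. Since $\mathbb E\cos u_i=e^{-1/2}\,\mathbb E\cos\vartheta\ge1/2$, inequality (16) gives

$$\mathbb E[DF]=\frac1{4N}\,\mathbb E\sum_i\omega_i\cos u_i\ge\frac1{16}. \tag{17}$$

It remains to bound $\mathbb E[-D^2\ln\pi]$. Put $\Gamma_\tau=\sum_i|c_{i\tau}|(\omega_{i\tau}-\omega_i)^2$. We have $D(u_i-\vartheta\omega_{i\tau})=\omega_i-\omega_{i\tau}$ and $\sum_i|c_{i\tau}|\le1$. Hence $(D\xi_\tau)^2\le\Gamma_\tau/\gamma^2$ and $|D^2\xi_\tau|\le\Gamma_\tau/\gamma^2$, so that

$$|D^2\ln\pi|\le\frac{V''(\vartheta/\gamma)}{\gamma^2}+\sum_i(1-\omega_i)^2+\frac1{\gamma^2}\sum_\tau\big(V''(\xi_\tau)+|V'(\xi_\tau)|\big)\Gamma_\tau . \tag{18}$$

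The function $\phi-\omega_i$ is nonnegative and nonincreasing on $[0,\lambda_i]$. Comparing a right-endpoint Riemann sum with its integral gives

$$\sum_\tau|c_{i\tau}|(\omega_{i\tau}-\omega_i)^4\le\int_0^{\lambda_i}(\phi(s)-\omega_i)^4\,ds .$$

For $i\notin\mathcal X$ we have $\phi(s)-\omega_i\le\Lambda^{-1}\ln(\lambda_i/s)$, so the integral is at most $24\lambda_i/\Lambda^4$. For $i\in\mathcal X$ it is at most $\Lambda^{-4}\int_0^\gamma\ln^4(\gamma/s)\,ds=24\gamma/\Lambda^4$. Since $\Gamma_\tau^2\le\sum_i|c_{i\tau}|(\omega_{i\tau}-\omega_i)^4$, Lemma 4 yields

$$\mathbb E\sum_\tau\Gamma_\tau^2\le\frac{24\,(dT+\gamma\,\mathbb E|\mathcal X|)}{\Lambda^4}\le\frac{CT}{\Lambda^4}.$$

Each $\xi_\tau$ has marginal density $q$. By the Cauchy–Schwarz inequality, which requires no independence between $\xi_\tau$ and $\Gamma_\tau$, the last term of (18) has mean at most $CT/(\gamma^2\Lambda^2)$. The middle term obeys the same bound by (16), because $\gamma^{1/2}\Lambda^2$ is bounded. Therefore

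$$\mathbb E[-D^2\ln\pi]\le\frac C{\gamma^2}\Big(1+\frac T{\Lambda^2}\Big).$$

Lemma 5 and (17) now give $\mathbb E(\bar x-\hat x)^2\ge C^{-1}\gamma^2\min\{1,\Lambda^2/T\}$. Since $\gamma\ge\delta/(2C_*)$ and $\Lambda\ge\ell/3$, this proves (8). ∎
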